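# On Factoring Preprocessed Read-Once Formulas and Preprocessed Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract:** A *preprocessing* replaces each variable $z_i$ of a polynomial $Q$ by a non-constant univariate polynomial $T_i(x_i)$. Factors of read-once formulas are read-once, but the corresponding statement for preprocessed read-once formulas (PROFs) fails already in two variables. We show that bivariate factors are the only obstruction: over an algebraically closed field, every irreducible factor of a PROF that depends on at least three variables is computed by a PROF. This yields a deterministic polynomial-time factorization algorithm for PROFs, and a reduction from factoring preprocessed multilinear circuits to identity testing.

The phenomenon extends to all polynomials. In characteristic zero, if $Q$ has individual degrees at most $r$, then every absolutely irreducible factor of $Q(T_1(x_1),\dots,T_n(x_n))$ in at least three variables is a preprocessing of a polynomial of individual degrees $O(r^3\log 2r)$. The bound depends neither on $n$ nor on the degrees of the $T_i$. Moreover, an absolutely irreducible $Q$ in at least three variables splits into at most $\mathrm{poly}(r)$ factors under every preprocessing, unless it comes from a binomial in an explicit way, in which case there is no bound.

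**Key words and phrases:** read-once formulas, preprocessing, polynomial factorization, identity testing, monodromy groups

## 1 Introduction

Let $\mathbb F$ be a field of characteristic $p\ge0$, let $\mathbb K$ be its algebraic closure, and let $\mathcal C$ be a class of arithmetic circuits. The *factorization problem* for $\mathcal C$ asks for the irreducible factors of a polynomial computed in $\mathcal C$. Its structural counterpart asks whether these factors can again be computed in $\mathcal C$.

A *read-once formula* (ROF) is a $\{+,\times\}$-formula, with constants, in which no variable occurs twice. A *preprocessing* is a tuple $T=(T_1,\dots,T_n)$ of non-constant univariate polynomials. We write $Q(T)$ for $Q(T_1(x_1),\dots,T_n(x_n))$ and call $Q$ its *backbone*. A *PROF* is a ROF composed with a preprocessing. The polynomials computed in the two models are called ROPs and PROPs.

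Shpilka and Volkovich [19] extended reconstruction, read-once testing and monomial counting from ROFs to PROFs. Their results on factors concern only ROFs: factors of ROPs are ROPs, and they can be read off the formula. This closure property does not survive preprocessing. The PROP $(x^d+x)-(y^d+y)$ has a linear backbone, yet in characteristic zero it has an absolutely irreducible factor with no backbone of individual degrees below $d-1$ (Example 7.1).

We ask which new factors a preprocessing can create. It turns out that the behavior above is confined to two variables, for every backbone.

### 1.1 Our results

#### 1.1.1 Factoring preprocessed read-once formulas

**Theorem 1.1.** *Let $F\in\mathbb K[\bar x]$ be an irreducible factor of a non-zero PROP. If $F$ depends on at least three variables, then $F$ is a PROP over $\mathbb K$. The same holds with "preprocessed multilinear polynomial" in place of "PROP."*

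The proof rests on an irreducibility criterion. A *shifted binomial* is a polynomial
$$\alpha\prod_{i\in J}(z_i-a_i)-\beta\prod_{i\in[n]\setminus J}(z_i-a_i),\qquad J\subseteq[n],\quad\alpha\beta\ne0. \tag{1.1}$$
For $p>0$, a polynomial is *additive* if it has the form $\sum_e c_ey^{p^e}$.

**Theorem 1.2.** *Let $Q\in\mathbb K[z_1,\dots,z_n]$ be irreducible and multilinear, and suppose it depends on all $n\ge3$ variables. Then $Q(T)$ is reducible if and only if one of the following holds.*

(a) *$Q$ has the form (1.1), and for some $g\ge2$ every $T_i-a_i$ is a $g$-th power.*

(b) *$p>0$, $Q=c+\sum_i c_iz_i$, and $c_iT_i=L(S_i)$ for some polynomials $S_i$ and one additive polynomial $L$ of degree greater than $1$.*

(c) *$p>0$ and every $T_i$ is a $p$-th power.*

Thus in characteristic zero, the only irreducible multilinear polynomials in three or more variables that a preprocessing can split are read-once.

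Running times below are also polynomial in the bit-size of the constants when $\mathbb F=\mathbb Q$, and in $p\log|\mathbb F|$ when $\mathbb F$ is finite.

**Theorem 1.3.** *Let $\mathbb F$ be $\mathbb Q$ or a finite field. There is a deterministic $\mathrm{poly}(n,d)$-time algorithm that, given a non-zero PROF on $n$ variables with individual degrees at most $d$, outputs its irreducible factors over $\mathbb F$ with their multiplicities. Each factor is given as $f(\Psi_1,\Psi_2)$, where $f$ is a bivariate polynomial and $\Psi_1,\Psi_2$ are variable-disjoint PROFs. Black-box access suffices if $|\mathbb F|$ exceeds a fixed polynomial in $nd$.*

Since the exceptional backbones are read-once, read-once testing lets us factor in much larger classes.

**Theorem 1.4.** *Let $\mathcal C$ be a class of circuits over $\mathbb Q$ that is closed under substituting constants and under $C\mapsto\alpha C+\beta$. Suppose that circuits $C_1+C_2+C_3\times C_4$, with $C_i\in\mathcal C$ and $C_2,C_3,C_4$ variable-disjoint, have a deterministic identity test running in time $t$. Then every circuit in $\mathcal C$ of size $s$ and degree $d$ that computes a non-zero preprocessed multilinear polynomial can be factored deterministically in time $\mathrm{poly}(n,d,s,t)$.*

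#### 1.1.2 Arbitrary backbones

Our main results put no restriction on the backbone.

**Theorem 1.5.** *Let $Q\neq0$ have individual degrees at most $r$, and suppose that $p$ divides no $\deg T_i$. Every irreducible factor of $Q(T)$ over $\mathbb K$ that depends on at least three variables equals $R(S)$, where $S$ is a preprocessing and $R$ has individual degrees $O(r^3\log 2r)$.*

Section 7 shows that no hypothesis can be dropped, and that the bound cannot be improved below $r(r-1)$. We do not know the exact exponent.

Call $Q$ *toric* if there are non-constant polynomials $U_i$ and constants $c_i\in\mathbb K$, possibly zero, such that the Laurent polynomial
$$Q\big(U_1(u_1+c_1/u_1),\dots,U_n(u_n+c_n/u_n)\big)$$
is divisible by a binomial $\bar u^{\bar a}-c$ with $\bar a\in\mathbb Z^n\setminus\{0\}$ and $c\neq0$. Examples are the shifted binomials and $z_1^2+z_2^2+z_3^2-z_1z_2z_3-4$.

**Theorem 1.6.** *Let $p=0$. Let $Q\in\mathbb K[z_1,\dots,z_n]$ be irreducible, depend on all $n\ge3$ variables, and have individual degrees at most $r$.*

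1. *If $Q$ is toric, then the number of irreducible factors of $Q(T)$ is unbounded as $T$ varies.*
2. *Otherwise, for every $T$, the polynomial $Q(T)$ has at most $(2r)^{O(1)}$ irreducible factors. For each such factor $F$ there are decompositions $T_i=U_i\circ S_i$ with $\deg U_i\le(2r)^{O(1)}$, and a factor $R$ of $Q(U)$, such that $F=R(S)$.*

All implied constants are absolute.

### 1.2 Related work

The earlier irreducibility results that we know fix either the backbone or the type of preprocessing. Ehrenfeucht and Pełczyński proved that $T_1(x_1)+T_2(x_2)+T_3(x_3)$ is irreducible in characteristic zero. Tverberg and Schinzel treated positive characteristic, and Schinzel treated sums of rational functions; see [16, 17]. Theorem 1.2 is therefore classical when $Q$ is linear.

Ritt and Gourin [4, 17] allowed an arbitrary backbone, but only $T_i=x_i^{m_i}$. They showed that a non-binomial irreducible $Q$ then acquires boundedly many factors. Theorem 1.6 extends this to all preprocessings, and uses Gourin's bound (Lemma 6.3). The bivariate case is of a different nature. It contains the Davenport–Lewis–Schinzel problem on $f(x)-g(y)$; see [6].

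On the algorithmic side, Shpilka and Volkovich [18] reduced finding variable-disjoint factors to identity testing. This fully factors multilinear polynomials, but not preprocessed ones. Factors that are sums of univariate polynomials were studied in [15, 20]. Recent deterministic algorithms [1, 3] for sparse polynomials exploit a bound on the individual degrees of the input or of the factors sought. PROPs need not be sparse, and their factors can have large individual degrees. To our knowledge, Theorem 1.3 is the first deterministic polynomial-time factorization algorithm for them. Its black-box version uses the reconstruction algorithm of Minahan and Volkovich [11].

The commutator argument of Lemma 3.2 is standard in the theory of subdirect products [2]. Llosa Isenrich [10] used that theory to classify smooth hypersurfaces in products of closed hyperbolic Riemann surfaces by their fundamental groups. This is the closest analogue of Theorem 1.6 that we know. It concerns unramified covers of fixed curves, whereas our covers may ramify anywhere and our bounds must be uniform.

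### 1.3 Techniques

The factors of $Q(T)$ correspond to the orbits of a subgroup $H$ of the product of the monodromy groups of the $T_i$. Any $n-1$ coordinates are independent on the hypersurface $Q=0$, so $H$ almost surjects onto any $n-1$ of these groups. For $n\ge3$, taking commutators shows that the obstruction to irreducibility is abelian up to index $r^2$. When $r=1$ it is abelian, and Theorem 1.2 follows.

For larger $r$ we use the fact that the monodromy group of a polynomial contains a full cycle. A factor defines a subset of $\mathbb Z_N$, every image of which under the monodromy group has many periods. An averaging argument, based on a theorem of Pakovich and Muzychuk [14], shows that these images share many periods. The common periods give the preprocessing $S$ of Theorem 1.5. For Theorem 1.6, the structure of Schur rings over cyclic groups [12] reduces the problem to powers and Dickson polynomials, where Gourin's bound applies.

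### 1.4 Organization

Section 2 collects background, and Section 3 introduces the group $H$. Section 4 proves Theorems 1.1–1.4. Sections 5 and 6 prove Theorems 1.5 and 1.6, and Section 7 gives examples.

## 2 Preliminaries

Factors are taken over $\mathbb K$ and up to units, unless stated otherwise. A Laurent polynomial *involves* $u_i$ if two of its monomials have different exponents of $u_i$.

**Lemma 2.1.** *Let $Q$ be irreducible and depend on $z_i$. Every irreducible factor of $Q(T)$ depends on $x_i$. Likewise, if $\psi_j(u_j)$ are non-constant Laurent polynomials, then every irreducible Laurent factor of $Q(\psi)$ involves $u_i$.*

*Proof.* Write $Q=\sum_tQ_tz_i^t$. The powers of $\psi_i$ are linearly independent, so a factor free of $u_i$ divides every $Q_t(\psi)$. The $Q_t$ have no common factor, so their common zeros have codimension at least two. Since $\psi$ has finite fibers, the same holds for the $Q_t(\psi)$, a contradiction. The proof for $T$ is identical. □

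### 2.1 Monodromy groups

Let $T\in\mathbb K[x]$ have degree $N$ and $T'\ne0$. Let $\xi$ be transcendental, and let $\Omega$ be the set of roots of $T(x)-\xi$. The *monodromy group* $G=\mathrm{Gal}(\mathbb K(\Omega)/\mathbb K(\xi))$ is transitive on $\Omega$. We recall some standard facts; see [17, 21].

By Lüroth's theorem, the $G$-invariant partitions of $\Omega$ (*block systems*) are exactly the partitions into fibers of $S$, for polynomial decompositions $T=U\circ S$. The monodromy group of $U$ is the group induced on the set of blocks. That of $S$ is the group induced on one block by its stabilizer.

If $p\nmid N$, then the roots are Laurent series in $1/t$, where $t^N=\xi$. Multiplying $t$ by a primitive $N$-th root of unity gives an $N$-cycle $\sigma\in G$, the *cycle at infinity*. It induces a cycle at infinity of $U$, and $\sigma^{\deg U}$ induces one of $S$. We identify $\Omega$ with $\mathbb Z_N$ so that $\sigma(a)=a+1$.

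The *Dickson polynomial* $D_{m,c}$ is defined by $D_{m,c}(u+c/u)=u^m+c^m/u^m$. In particular, $D_{m,0}=x^m$.

### 2.2 Groups containing a full cycle

Let $G\le\mathrm{Sym}(\mathbb Z_N)$ contain $\sigma$, and put $\chi_j(a)=e^{2\pi\mathrm ija/N}$. Every $G$-invariant subspace of $\mathbb C^{\mathbb Z_N}$ is $\sigma$-invariant, and hence is spanned by some of the $\chi_j$. So $\mathbb Z_N$ is partitioned into *classes* $X$ such that the spaces $W_X=\mathrm{span}\{\chi_j:j\in X\}$ are the irreducible $G$-invariant subspaces.

Field automorphisms of $\mathbb C$ permute the classes, multiplying them by units of $\mathbb Z_N$. Let $X^*$ be the union of all unit multiples of $X$. The sets $X^*$ correspond to the irreducible rational subspaces, so Theorem 3.1 of [14] reads as follows.

**Lemma 2.2** ([14])**.** *For every class $X$ there is a divisor $d$ of $N$ such that the residue classes modulo $d$ form a block system, and $X^*$ is the subgroup of order $d$ with some of its proper subgroups deleted.*

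The orthogonal projections onto the $W_X$ have entries $\frac1N\sum_{j\in X}\chi_j(a-b)$. They span the $G$-invariant matrices, which are closed under transposition and entrywise products. Hence the classes are the basic sets of a Schur ring over $\mathbb Z_N$. The structure of such rings was determined by Leung and Man [9] and by Evdokimov and Ponomarenko. Applying [12, Theorems 4.1(2) and 4.2(1)] to the quotient by the radical gives the next lemma.

**Lemma 2.3** ([12])**.** *Let $X$ be a class containing a unit, and let $\rho=\{a:X+a=X\}$. There are a decomposition $\mathbb Z_N/\rho\cong\mathbb Z_m\times\mathbb Z_{b_1}\times\dots\times\mathbb Z_{b_s}$, with all $b_t\ge2$, and a group $\Gamma\le\mathbb Z_m^*$ such that:*

1. *The images of the classes are exactly the sets $Y_0\times\dots\times Y_s$, where $Y_0$ is a $\Gamma$-orbit and every other $Y_t$ is $\{0\}$ or $\mathbb Z_{b_t}\setminus\{0\}$.*
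2. *The translations form a normal subgroup of the group of permutations of $\mathbb Z_m$ that preserve the $\Gamma$-orbit of every difference.*

## 3 The group of a preprocessed polynomial

In this section $Q$ is irreducible, depends on all $n\ge3$ variables, and has individual degrees at most $r$. We assume $T_i'\ne0$ and put $N_i=\deg T_i$.

Let $E=\mathbb K(\xi_1,\dots,\xi_n)$ be the fraction field of $\mathbb K[\bar z]/(Q)$, where $\xi_i$ is the image of $z_i$. Any $n-1$ of the $\xi_i$ are algebraically independent. Let $\Omega_i\subset\overline E$ be the set of roots of $T_i(x)-\xi_i$, and let $G_i$ be the monodromy group of $T_i$. Put
$$\Omega=\Omega_1\times\dots\times\Omega_n,\qquad H=\mathrm{Gal}(E(\Omega_1,\dots,\Omega_n)/E)\le G_1\times\dots\times G_n.$$
For a polynomial $F$, let $Z(F)=\{\omega\in\Omega:F(\omega)=0\}$. An *$i$-slice* of $Z(F)$ is a non-empty subset of $\Omega_i$ obtained by fixing all other coordinates.

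**Lemma 3.1.**

1. *$Q(T)$ is square-free, and $F\mapsto Z(F)$ is a bijection from its irreducible factors to the $H$-orbits on $\Omega$.*
2. *If $F$ is such a factor and $B$ is an $i$-slice of $Z(F)$, then $\deg_{x_i}F\le r|B|$.*
3. *Suppose that for every $i$ we have $T_i=U_i\circ S_i$, and that every $i$-slice of $Z(F)$ is a union of fibers of $S_i$. Then $F=R(S)$ for an irreducible factor $R$ of $Q(U)$.*

*Proof.* The ring $\mathbb K[\bar x]/(Q(T))$ is a free module over $\mathbb K[\bar z]/(Q)$. It therefore embeds in its localization $E[\bar x]/(T_i(x_i)-\xi_i:i\in[n])$, and their minimal primes correspond. The localization is a product of fields, one for each $H$-orbit. This proves item 1.

Let $\omega\in Z(F)$. Computing the degree of $\mathbb K(\omega)$ over $\mathbb K(\xi_j:j\ne i)$ in two ways gives
$$\deg_{x_i}F\cdot\prod_{j\ne i}N_j=|Z(F)|\cdot\deg_{z_i}Q.$$
All $i$-slices of an orbit have the same size, so $|Z(F)|\le|B|\prod_{j\ne i}N_j$. This proves item 2.

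The map $S$ commutes with the Galois action, so $S(Z(F))=Z(R)$ for an irreducible factor $R$ of $Q(U)$. By hypothesis, $R(S)$ vanishes on $\Omega$ exactly at $Z(F)$. It also divides $Q(T)$, so item 1 gives item 3. □

Let $H_i$ be the projection of $H$ to $G_i$, and let $A_i=H\cap G_i$. For $j\neq i$, let
$$H_{ij}=\{h_i: h\in H,\ h_t=1\text{ for all }t\notin\{i,j\}\}.$$
Both $A_i$ and $H_{ij}$ are normal in $H_i$, and $A_i\le H_{ij}$.

**Lemma 3.2.** *The projection of $H$ to any $n-1$ coordinates has index at most $r$. For distinct $i,j,l$, the group $H_{ij}$ has index at most $r$ in $G_i$, and it commutes with $H_{il}$ modulo $A_i$. In particular, $M_i=H_{ij}\cap H_{il}$ has index at most $r^2$ in $G_i$, and $M_i/A_i$ is abelian.*

*Proof.* The fields $\mathbb K(\Omega_t)$, $t\ne j$, are algebraically independent over the algebraically closed field $\mathbb K$, and hence linearly disjoint. Their compositum thus has Galois group $\prod_{t\ne j}G_t$ over $\mathbb K(\xi_t:t\ne j)$. The field $E$ has degree at most $r$ over the latter field, which gives the first claim. The group $H_{ij}$ is the intersection of this projection with $G_i$, so its index is at most $r$. Finally, the commutator of elements supported on $\{i,j\}$ and on $\{i,l\}$ is supported on $\{i\}$. □

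## 4 Multilinear backbones

### 4.1 Irreducibility

*Proof of Theorem 1.2.* In cases (a), (b) and (c), the polynomial $Q(T)$ has the form $\alpha\Psi_1^g-\beta\Psi_2^g$, $L(\Psi)+c$ and $\Psi^p$, respectively, so it is reducible. For the converse, suppose that $Q(T)$ is reducible, and assume first that all $T_i'\ne0$.

By Lemma 3.2 with $r=1$, the group $H$ contains the commutator subgroup of $G=\prod_i G_i$, and $HG_i=G$ for every $i$. Fix $\omega\in\Omega$, and let $\Gamma=G/HG_\omega$, where $G_\omega$ is the stabilizer. This group is abelian, and we write it additively. The map $\pi:\Omega\to\Gamma$ sending $h\omega$ to the class of $h\in G$ has the $H$-orbits as its fibers. Hence $\Gamma\ne0$.

We have $\pi(\eta)=\sum_i\pi_i(\eta_i)$, where each $\pi_i:\Omega_i\to\Gamma$ is onto and its fibers form a block system. So $T_i=U_i\circ S_i$, where the roots of $U_i(y)-\xi_i$ are identified with $\Gamma$, and the monodromy group of $U_i$ acts on them by translations of $\Gamma$.

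It follows that $\mathbb K(y)/\mathbb K(U_i(y))$ is Galois. Its automorphisms fix the unique pole of $U_i$, so they are affine maps of $y$. They commute with the monodromy group, and so they also act on the roots by translations of $\Gamma$. Let $\lambda_i(\gamma)$ be the affine map that acts as $\gamma$.

Let $R$ be the factor of $Q(U)$ whose orbit consists of the tuples with sum $0$. Its slices are singletons, so $R$ is multilinear. It depends on all variables by Lemma 2.1. For $i\neq j$, the substitution
$$y_i\mapsto\lambda_i(\gamma)y_i,\qquad y_j\mapsto\lambda_j(-\gamma)y_j \tag{4.1}$$
preserves both $Q(U)$ and $Z(R)$. Hence it multiplies $R$ by a scalar.

A finite abelian group of affine maps either fixes a point and is cyclic of order not divisible by $p$, or consists of translations and is a $p$-group. Thus $g=|\Gamma|$ puts all the $\lambda_i$ in the same one of two cases.

**Case 1: there are fixed points.** After affine changes of the $y_i$, we have $U_i=a_i+y_i^g$ and $\lambda_i(\gamma)y_i=\kappa_i(\gamma)y_i$ for faithful characters $\kappa_i$. If $\bar y^{\bar e}$ and $\bar y^{\bar e'}$ are monomials of $R$, then (4.1) gives $\kappa_i^{e_i-e_i'}=\kappa_j^{e_j-e_j'}$ for all $i,j$. The exponents lie in $\{0,\pm1\}$, so two monomials that agree in one coordinate agree in all.

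Since $R$ is irreducible, it follows that $R=\alpha\prod_{i\in J}y_i-\beta\prod_{i\notin J}y_i$ with $\alpha\beta\ne0$. Evaluating on $Z(R)$ gives
$$\alpha^g\prod_{i\in J}(\xi_i-a_i)=\beta^g\prod_{i\notin J}(\xi_i-a_i).$$
So $Q$ divides a shifted binomial, and by comparing degrees it is one. Since $T_i-a_i=S_i^g$, case (a) holds.

**Case 2: $\lambda_i(\gamma)y_i=y_i+\tau_i(\gamma)$.** For $\gamma\ne0$ the substitution (4.1) has order $p$, so it fixes $R$. Writing $\tau_i$ for $\tau_i(\gamma)\neq0$, we get
$$\tau_i\,\partial_iR-\tau_j\,\partial_jR-\tau_i\tau_j\,\partial_i\partial_jR=0.$$
Applying $\partial_j$ gives $\partial_i\partial_jR=0$. After rescaling the variables, $R=\sum_i y_i+\text{const}$, and all the maps $\tau_i$ coincide.

Then $U_i=a_i+b_iL(y_i)$, where $L=\prod_\gamma(y-\tau_1(\gamma))$ is additive. Evaluating on $Z(R)$ shows that $\sum_i\xi_i/b_i$ is constant, so $Q$ is linear. Since $L$ is surjective on $\mathbb K$, additive constants can be absorbed into the $S_i$. Thus (b) holds, with a scalar multiple of $L$.

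It remains to allow $T_i'=0$. Write $T_i=T_i^\circ(x^{q_i})$, where $q_i$ is a power of $p$ and $(T_i^\circ)'\ne0$. If (c) fails, then $T_i'\ne0$ for some $i$. A repeated irreducible factor of $Q(T)$ would divide $(\partial_iQ)(T)\cdot T_i'(x_i)$. Neither term depends on all variables, so Lemma 2.1 shows that $Q(T)$ is square-free.

The map $\bar x\mapsto(x_i^{q_i})_i$ is a Zariski homeomorphism, so $Q(T^\circ)$ is also reducible. Hence $T^\circ$ satisfies (a) or (b), and so does $T$. □

### 4.2 The factors

Let $\mathbb F$ be perfect, and let $Q$ and $T$ be defined over $\mathbb F$, with $Q$ irreducible, multilinear and depending on $n\ge3$ variables. Such a $Q$ is absolutely irreducible, since each factor of a multilinear polynomial is proportional to one of its coefficients with respect to the remaining variables. We describe the factorization of $Q(T)$ over $\mathbb F$.

**(i) $Q$ is a shifted binomial over $\mathbb K$.** If $z_i$ shares its product with another variable $z_j$, then $z_i-a_i$ is the only irreducible factor of $\partial_jQ$ that depends on $z_i$. At most one variable $z_i$ has no such partner. For that variable, $a_i$ is the root of $Q$ after setting $z_j=a_j$ for all $j\neq i$. So the $a_i$ are unique and lie in $\mathbb F$, as do $\alpha$ and $\beta$.

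Let $g$ be the greatest common divisor of all multiplicities in the factorizations of all the $T_i-a_i$. Write $T_i-a_i$ as a constant times $S_i^g$, with $S_i\in\mathbb F[x_i]$. Then
$$Q(T)=\alpha'\Psi_1^g-\beta'\Psi_2^g,\qquad \Psi_1=\prod_{i\in J}S_i,\quad\Psi_2=\prod_{i\notin J}S_i.$$
By Theorem 1.2 and the choice of $g$, every $\Psi_1-\gamma\Psi_2$ with $\gamma\ne0$ is absolutely irreducible. Grouping conjugate values of $\gamma$, the irreducible factors over $\mathbb F$ are the polynomials $f(\Psi_1,\Psi_2)$, where $f$ runs over the irreducible factors of $\alpha'y_1^g-\beta'y_2^g$.

**(ii) $p>0$ and $Q=c+\sum_i c_iz_i$.** There are unique additive polynomials $L_{im}$ with
$$c_i(T_i-T_i(0))=\sum_{p\nmid m}L_{im}(x_i^m).$$
For additive $L$, this polynomial has the form $L(S_i)$ exactly when every $L_{im}$ equals $L\circ S_{im}$ for some additive $S_{im}$.

Over a perfect field, additive polynomials under composition admit a Euclidean algorithm on either side [13]. It computes a greatest common left factor $L$ of all the $L_{im}$. By the Bézout identity, $L$ remains greatest over $\mathbb K$. Then $Q(T)=L(\Psi)+c'$ with $\Psi=\sum_i S_i$. Every $\Psi-\gamma$ is absolutely irreducible by Theorem 1.2, since (c) is here a special case of (b). So the irreducible factors are the polynomials $f(\Psi)$, where $f$ runs over the irreducible factors of $L(y)+c'$.

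**(iii) All other cases.** Let $q$ be the largest power of $p$ such that every $T_i$ is a $q$-th power $S_i^q$, with $q=1$ if $p=0$. Let $Q^\circ$ be obtained from $Q$ by taking $q$-th roots of its coefficients. Then $Q(T)=Q^\circ(S)^q$, and $Q^\circ(S)$ is absolutely irreducible by Theorem 1.2. If $Q$ is a ROP, then so is $Q^\circ$: take $q$-th roots of the constants in its formula.

*Proof of Theorem 1.1.* The polynomial $F$ divides $Q(T)$ for some irreducible factor $Q$ of the backbone. This $Q$ is multilinear and depends on at least three variables. It is a ROP whenever the backbone is [19, Lemma 3.12]. By (i)–(iii) over $\mathbb K$, the polynomial $F$ has a backbone that is a binomial, a linear polynomial, or $Q^\circ$. □

### 4.3 Factoring a PROF

---

**Algorithm 1** FactorPROF

**Input:** A ROF for $P\neq0$ and a preprocessing $T$.
**Output:** The irreducible factors of $P(T)$.

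1. Split $P$ into irreducible ROFs. Carry out steps 2–4 for each resulting factor $Q$.
2. If $Q$ has at most two variables, expand $Q(T)$, factor it, and move to the next $Q$.
3. Compute candidates $a_i$ from the factors of the $\partial_jQ$, as in (i). If they exist and $Q(\bar z+\bar a)$ has exactly two monomials, output the factors given by (i).
4. Otherwise, output the factors given by (ii) or (iii), whichever applies.

---

*Proof of Theorem 1.3.* An irreducible multilinear polynomial with exactly two monomials has no variable common to both. So step 3 recognizes exactly the shifted binomials, and correctness follows from Section 4.2.

Factoring a ROF, counting its monomials and differentiating it take polynomial time [19, Algorithms 1 and 2, Lemma 3.10]. The remaining work consists of polynomially many operations on polynomials of degree $O(d)$ in at most two variables. Such polynomials can be factored within the stated time [5, 7, 8]. In the black-box model, we first reconstruct a PROF in deterministic polynomial time [11]. □

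*Proof of Theorem 1.4.* Under the hypothesis, two tasks take time $\mathrm{poly}(n,d,s,t)$. The first is finding the finest factorization of a circuit into variable-disjoint polynomials, each a scalar multiple of a restriction of the circuit [18]. The second is deciding whether a circuit in $\mathcal C$ computes a PROP, and producing a PROF if it does [19, Theorem 1.5].

By Lemma 2.1, the first task returns the polynomials $Q(T)$, where $Q$ runs over the irreducible factors of the backbone. We interpolate and factor those with at most two variables, and run the read-once test on the others. If it accepts, we apply Theorem 1.3. If it rejects, then $Q$ is not a shifted binomial, so $Q(T)$ is irreducible by Theorem 1.2. □

## 5 Closure for arbitrary backbones

The main step is a statement about permutation groups.

**Lemma 5.1.** *Let $G\le\mathrm{Sym}(\mathbb Z_N)$ contain $\sigma$. Let $K\le G$ be normalized by a subgroup $M$ of index at most $I$, and let $B$ be a $K$-orbit. Then $B$ is a union of $O(I\log2I)$ blocks of some block system of $G$.*

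*Proof.* Call two points equivalent if they lie in the same translates $gB$, $g\in G$. The equivalence classes form a block system, and $B$ is a union of blocks. The hypotheses pass to the action on the blocks. So we may assume that the translates separate points, and we must bound $b=|B|$.

Let $C_g=\{a:gB+a=gB\}$ be the group of periods of $gB$. Its order divides $b$.

*Every translate has many periods.* Let $e\le I$ be the least positive integer with $\sigma^e\in gMg^{-1}$. The powers of $\sigma^e$ permute the orbits of $gKg^{-1}$, one of which is $gB$. Hence any two points of $gB$ that are congruent modulo $e$ differ by a period. Therefore
$$b\le I\,|C_g|\qquad\text{for every }g\in G. \tag{5.1}$$

*A random translate has few periods.* Let $\ell^k$ be a prime power dividing $N$. We claim that, for uniformly random $g\in G$,
$$\Pr\big[\ell^k\text{ divides }|C_g|\big]\le\ell^{-k}. \tag{5.2}$$
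The translates separate points, so they do not all have period $N/\ell$. The span of their indicator functions therefore contains some $W_X$ in which $X$ has an element not divisible by $\ell$. The corresponding divisor $d$ in Lemma 2.2 contains the full power $\ell^v$ of $\ell$ in $N$.

Write the subgroup of order $d$ as $\mathbb Z_{\ell^v}\times\mathbb Z_{d'}$. The subgroups of $\mathbb Z_{\ell^v}$ form a chain. So after fixing the second coordinate, $X^*$ becomes either all of $\mathbb Z_{\ell^v}$ or the complement of a subgroup. In both cases, at most an $\ell^{-k}$ fraction of its elements are divisible by $\ell^k$. Multiplication by units preserves this divisibility, so the same bound holds for $X$.

Let $f\ne0$ be the orthogonal projection of the indicator function of $B$ to $W_X$. Let $\Pi$ be the orthogonal projection onto the functions of period $N/\ell^k$, which are spanned by the $\chi_j$ with $\ell^k\mid j$. By Schur's lemma, the average of $g^{-1}\Pi g$ acts on $W_X$ as a scalar. Taking traces shows that this scalar is at most $\ell^{-k}$. Hence
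$$\mathbb E\,\|\Pi gf\|^2\le\ell^{-k}\|f\|^2.$$
Whenever $\ell^k$ divides $|C_g|$, we have $\Pi gf=gf$. This proves (5.2).

Summing (5.2) over the prime powers dividing $b$ gives
$$\mathbb E\ln|C_g|\le\sum_{\ell\mid b}\frac{\ln\ell}{\ell-1}\le\ln\ln 3b+O(1).$$
For the last step, apply Mertens' estimate to the primes $\ell\le\ln 3b$, and use $\sum_{\ell\mid b}\ln\ell\le\ln b$ for the others. So some $g$ has $|C_g|=O(\log3b)$. By (5.1), $b=O(I\log3b)$, and hence $b=O(I\log2I)$. □

**Proposition 5.2.** *In the setting of Section 3, suppose that $p$ divides no $N_i$, and let $\nu$ be the number of irreducible factors of $Q(T)$. For each such factor $F$ there are decompositions $T_i=U_i\circ S_i$ and a factor $R$ of $Q(U)$ such that $F=R(S)$ and*
$$\deg_{y_i}R=O(r^3\log2r),\qquad \deg U_i=O(\nu r^4\log2r).$$

*Proof.* Fix $\omega\in Z(F)$ and distinct indices $i,j,l$. Let $K\le H_i$ be the projection of the subgroup of $H$ that fixes $\omega_t$ for all $t\ne i$. Then $B=K\omega_i$ is an $i$-slice of $Z(F)$, and every $i$-slice is a $G_i$-translate of $B$.

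Let $I$ and $I'$ be the indices in $G_i$ of $M_i=H_{ij}\cap H_{il}$ and of $H_{ij}H_{il}$, respectively. Then
$$II'=[G_i:H_{ij}]\,[G_i:H_{il}]\le r^2.$$
The group $K_0=K\cap H_{ij}H_{il}$ contains $A_i$, and it is normal in $K$ of index at most $I'$. By Lemma 3.2, $M_i$ commutes with $H_{ij}H_{il}$ modulo $A_i$. Hence $M_i$ normalizes $K_0$.

Apply Lemma 5.1 to $B_0=K_0\omega_i$, and let $T_i=U_i\circ S_i$ correspond to the resulting block system. Then $|B_0|=O(I\log2I)\cdot\deg S_i$. Every $i$-slice is a union of at most $I'$ translates of $B_0$, and hence is a union of blocks. Doing this for every $i$ and applying Lemma 3.1, we obtain $F=R(S)$ with
$$\deg_{y_i}R\le\frac{r|B|}{\deg S_i}=O(rI'I\log2I)=O(r^3\log2r).$$

Distinct $K$-orbits on $\Omega_i$ are slices of distinct $H$-orbits, so $K_0$ has at most $\nu I'$ orbits. The set $M_i\omega_i$ has at least $N_i/I$ points, and it is covered by $K_0$-orbits of size $|B_0|$. Thus $N_i\le\nu II'|B_0|$. Dividing by $\deg S_i$ gives the bound on $\deg U_i$. □

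*Proof of Theorem 1.5.* The given factor divides $Q_1(T)$ for an irreducible factor $Q_1$ of $Q$. This $Q_1$ depends on at least three variables and has individual degrees at most $r$. Apply Proposition 5.2 to it. □

## 6 The number of factors

Throughout this section $p=0$.

### 6.1 Preprocessings with a small class

The following characterization is known (compare [21, Section 3]). We include a short proof.

**Lemma 6.1.** *Let $T$ have degree $m$, and suppose that its cycle at infinity generates a normal subgroup of its monodromy group $G$. Then $T=\lambda\circ D_{m,c}\circ\mu$ for some $c$ and some polynomials $\lambda,\mu$ of degree one.*

*Proof.* We may assume that $m\ge3$ and that $T$ is monic with no $x^{m-1}$ term. Let $\zeta$ be a primitive $m$-th root of unity. The roots of $T(x)-t^m$ are $x_a=\psi(\zeta^at)$, where $\psi(t)=t+c_1/t+c_2/t^2+\cdots$.

Let $\theta_j=\frac1m\sum_a\zeta^{-aj}x_a$. This is the sum of the terms of $\psi$ with exponent $j$ modulo $m$. So $\theta_1$ has degree $1$ in $t$. Every other $\theta_j$ has degree at most $-1$, with equality only if $j=-1$.

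By normality, the elements of $G$ have the form $a\mapsto\alpha a+\beta$. Such an element sends $\theta_j$ to a root of unity times $\theta_{j/\alpha}$. Let $\Gamma$ be the group of multipliers $\alpha$ that occur. If $\theta_j\ne0$, then $\prod_{\alpha\in\Gamma}\theta_{\alpha j}^m$ is non-zero, $G$-invariant and integral over $\mathbb K[t^m]$. It is therefore a polynomial, and its degree is non-negative.

This forces $j\in\Gamma\subseteq\{\pm1\}$, and shows that $\theta_1\theta_{-1}$ is a constant $c$, possibly zero. Thus $x_a=\zeta^a\theta_1+c/(\zeta^a\theta_1)$. So $D_{m,c}$ takes the same value at all $m$ roots, and $T-D_{m,c}$ is constant. □

**Lemma 6.2.** *Suppose that the monodromy group $G$ of $T$ has a class $X$ that contains a unit and has size at most $I$. Then $T=U\circ D_{m,c}\circ\mu$ with $\deg U\le2I^2$ and $\deg\mu=1$.*

*Proof.* Apply Lemma 2.3. Since $X$ contains a unit, $|X|\ge|\rho|\prod_t(b_t-1)$. The $b_t$ are pairwise coprime, and $b\le(b-1)^2$ for $b\ge3$. Hence
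$$N/m=|\rho|\prod_tb_t\le2I^2.$$

The subgroup $m\mathbb Z_N$ is a union of classes, so the functions of period $N/m$ form a $G$-invariant space. Thus the cosets of $\Delta=(N/m)\mathbb Z_N\cong\mathbb Z_m$ are blocks, and $T=U\circ T^\circ$ with $\deg T^\circ=m$.

The restriction of $\chi_j$ to $\Delta$ is the character with index $j\bmod m$. By Lemma 2.3(1), the monodromy group $G^\circ$ of $T^\circ$ preserves the span of the characters in each $\Gamma$-orbit. So it commutes with the orthogonal projections onto these spans. The projections span the circulant matrices with $\Gamma$-invariant first row, and hence $G^\circ$ preserves the $\Gamma$-orbit of every difference. By Lemma 2.3(2), its cycle at infinity generates a normal subgroup. Now apply Lemma 6.1, absorbing $\lambda$ into $U$. □

### 6.2 Dickson preprocessings

The next lemma is a form of Gourin's theorem [4].

**Lemma 6.3.** *Let $R$ be an irreducible Laurent polynomial with at least three terms, in which the exponents of each variable differ by at most $w$. Then $R(u_1^{m_1},\dots,u_n^{m_n})$ has at most $2w^2$ irreducible factors, for all positive integers $m_i$.*

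*Proof.* The power map is an unramified Galois cover of the torus. So the factors $F_1,\dots,F_g$ are distinct, and multiplying the $u_i$ by $m_i$-th roots of unity permutes them transitively. Normalize $F_1$ to have constant term $1$. Its stabilizer, which has index $g$, then fixes each of its monomials. After dividing the $i$-th coordinate by $m_i$, the exponent vectors of $F_1$ therefore lie in a lattice containing $\mathbb Z^n$ with index $g$.

The Newton polytope of $R$ is a translate of $g$ times the convex hull of these vectors. So their coordinates have absolute value at most $w/g$. They are not collinear, since an irreducible Laurent polynomial whose Newton polytope is a segment is a binomial. Hence two of them have a non-zero $2\times2$ minor. Its absolute value is at least $1/g$ and at most $2w^2/g^2$, so $g\le 2w^2$. □

**Corollary 6.4.** *Let $Q$ be as in Theorem 1.6 and not toric. If $T_i=U_i\circ D_{m_i,c_i}\circ\mu_i$ with $\deg U_i\le\delta$ and $\deg\mu_i=1$, then $Q(T)$ has at most $16r^3\delta^3$ irreducible factors.*

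*Proof.* We may assume $\mu_i(x)=x$. Let $\widetilde Q(\bar v)$ be obtained from $Q$ by substituting $z_i=U_i(v_i+c_i^{m_i}/v_i)$. Its exponents in each variable differ by at most $w=2r\delta$. By Lemma 2.1, it has at most $w$ irreducible factors, counted with multiplicity. None is a binomial. So $\widetilde Q(u_1^{m_1},\dots,u_n^{m_n})$ has at most $2w^3$ factors, by Lemma 6.3.

This last polynomial is $Q(T)$ evaluated at $x_i=u_i+c_i/u_i$. Every irreducible factor of $Q(T)$ depends on all variables, so it has a zero with no vanishing coordinate. That zero has a preimage in the torus. Hence no factor becomes a unit, and $Q(T)$ also has at most $2w^3$ factors. □

### 6.3 Proof of Theorem 1.6

*Proof of Theorem 1.6.* Suppose first that $Q$ is toric. Take $T_i=U_i\circ D_{m,b_i}$ with $b_i^m=c_i$. After substituting $x_i=u_i+b_i/u_i$, the polynomial $Q(T)$ is divisible by $\bar u^{m\bar a}-c$, whose zero set has at least $m$ components. The substitution is a quotient by a group of order at most $2^n$. So $Q(T)$ has at least $m/2^n$ factors, which proves item 1.

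Now suppose that $Q$ is not toric. By Lemma 3.1, the number $\nu$ of factors is the dimension of the space of $H$-invariant functions on $\Omega$. This space is the direct sum of the $H$-invariant parts of the spaces $W_{X_1}\otimes\dots\otimes W_{X_n}$, where $X_i$ runs over the classes of $G_i$. Call $(X_1,\dots,X_n)$ *active* if its invariant part is non-zero.

*Active classes are small.* Restricting an invariant function to a suitable line in direction $i$ shows that $W_{X_i}$ contains a non-zero $A_i$-fixed vector. The abelian group $M_i/A_i$ acts on the space of such vectors, and so has a common eigenvector there. The $G_i$-translates of this vector span $W_{X_i}$. Hence $|X_i|\le[G_i:M_i]\le r^2$.

*Their elements have small order.* Fix an active tuple, and let $d_i$ be the divisor that Lemma 2.2 assigns to $X_i$. The blocks modulo $d_i$ give a decomposition $T_i=\overline T_i\circ S_i$ with $\deg\overline T_i=d_i$. The functions in $W_{X_i}$ are constant on these blocks. So the tuple descends to an active tuple for $\overline T$, in which each class contains a unit and has size at most $r^2$.

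By Lemma 6.2 and Corollary 6.4 with $\delta=2r^4$, the polynomial $Q(\overline T)$ has at most $128r^{15}$ factors. Hence $\overline T$ has at most this many active tuples. Field automorphisms of $\mathbb C$ send active tuples to active tuples, so the first components of these tuples cover all units of $\mathbb Z_{d_1}$. With $\varphi$ denoting Euler's function, we conclude that
$$\varphi(d_1)\le\Theta:=128r^{17}.$$

*Counting.* Let $Y\subseteq\mathbb Z_{N_1}$ be the union of the first components of all active tuples for $T$. We have shown that the order $d$ of any element of $Y$ satisfies $\varphi(d)\le\Theta$. Since $\varphi(d)\ge\sqrt{d/2}$, there are at most $2\Theta^2$ such orders, and so $|Y|\le2\Theta^3$.

By Lemma 3.2, $H$ has at most $r$ orbits on $\Omega_2\times\dots\times\Omega_n$. An $H$-invariant function is therefore determined by its restrictions to at most $r$ fixed lines in direction $1$. Each restriction lies in the span of $\{\chi_j:j\in Y\}$. Thus $\nu\le r|Y|\le(2r)^{O(1)}$. The rest of item 2 follows from Proposition 5.2. □

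## 7 Limits of the closure theorem

We use one observation throughout. If $F=R(S)$, then every coefficient of $F$, viewed as a polynomial in the variables other than $x_i$, lies in $\mathbb K[S_i]$.

**Example 7.1** (Two variables)**.** Let $p=0$, $d\ge3$ and $T(x)=x^d+x$. Put
$$F_d(x,y)=\frac{T(x)-T(y)}{x-y}=1+\sum_{k=0}^{d-1}x^ky^{d-1-k}.$$
Its leading form is square-free, so it defines a smooth projective curve and is irreducible. The coefficient of $y^{d-2}$ is $x$. Hence every backbone of $F_d$ has degree $d-1$ in its first variable.

**Example 7.2** (Absolute irreducibility)**.** For a prime $\ell$, the polynomial $\sum_{k<\ell}(xyz)^k$ is irreducible over $\mathbb Q$ and divides the PROP $x^\ell y^\ell z^\ell-1$. The coefficient of $yz$ is $x$, so every backbone has degree $\ell-1$ in its first variable.

**Example 7.3** (The characteristic)**.** Let $p=2$, let $N$ be an odd power of $2$, and let $L(u)=u^N+u$. With $z=u^3$, put
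$$F=\prod_{\zeta^3=1}\big(x+y+L(\zeta u)\big)=(x+y)^3+(x+y)z^{(N+1)/3}+z^N+z.$$
This polynomial is irreducible, since $L(u)$ has degree $3$ over $\mathbb K(z)$. On its zero set, $L(x)+L(y)=\zeta(u^{N^2}+u)$ for some cube root of unity $\zeta$. Hence $F$ divides $Q(T)$ for
$$Q=(z_1+z_2)^3+z_3,\qquad T=\big(L,\ L,\ z(z^{(N^2-1)/3}+1)^3\big).$$
If $\mathbb K[S_3]$ contains $z^{(N+1)/3}$, then it equals $\mathbb K[z^k]$ for some $k$. If it also contains $z^N+z$, then $k=1$. So every backbone of $F$ has degree $N$ in its third variable, although $r=3$.

**Example 7.4** (A quadratic lower bound)**.** Let $p=0$, $r\ge3$, $T(z)=z^r+z$ and $Q=(z_3-z_1-z_2)^r-z_1-z_2$. With $v=T(z)-x-y$, we have
$$Q(x,y,T(z))=(v-z)\,F_r(v,z).$$
The second factor is irreducible, since $(x,y,z)\mapsto(v,y,z)$ is an automorphism. It has degree $r(r-1)$ in $z$. Up to signs and additive constants, its coefficients of $x^{r-2}y^0$ and $x^{r-3}y^0$ are
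$$e_1=(r-1)T+z,\qquad e_2=\tbinom{r-1}2T^2+(r-2)zT+z^2.$$
Now $e_2-\frac{r-2}{2(r-1)}e_1^2$ is a non-zero multiple of $z^2$, while $e_1\notin\mathbb K[z^2]$. So $S_3$ must be linear, and every backbone of this factor has degree $r(r-1)$ in its third variable.
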